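# On the Necessity of Proportional Odds for the Consistency of Threshold Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pedregosa, Bach and Gramfort proved that ordinal regression with one score function and shared thresholds is Fisher consistent when the conditional law of the label fits the threshold model exactly. We prove a converse. Suppose that the class probabilities are positive and continuous on a compact metric space, and that two Bayes regions for the absolute error touch at some point. Then the proportional odds surrogate and the logistic and exponential all-threshold surrogates obey a dichotomy. Either the odds are proportional at every input and every threshold, or the surrogate is inconsistent on an open dense set of full-support input distributions. The analogous dichotomy holds for differentiable strictly convex margin functions and for a family of strictly log-concave links, provided that $k-2$ of the $k-1$ decision boundaries are present. The squared margin function shows that this number cannot be lowered in general.

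## 1 Introduction

An ordinal regression problem asks for a prediction of a label $Y\in\{1,\dots,k\}$, such as a rating or the grade of a disease, from an input $X$. Threshold methods fit a score $f(x)$ and thresholds $\theta_1\le\dots\le\theta_{k-1}$ by minimizing a surrogate risk, and predict the interval in which the score falls. Such a method is *Fisher consistent* if, at the population level and with $f$ ranging over all measurable functions, it attains the Bayes risk.

Pedregosa, Bach and Gramfort [7, Corollaries 3 and 4] gave a sufficient condition: the unconstrained minimizer of the surrogate risk should already have the form $\theta_i-f(x)$. For the proportional odds surrogate this reads

$$\operatorname{logit}P(Y\le i\mid X=x)=\theta_i-f(x)\qquad\text{for all } i \text{ and } x. \tag{1}$$

They regard this condition as stringent [8], and it seems to ask for far too much. Prediction depends only on the signs of $\theta_i-f(x)$, whereas (1) prescribes the values. It does so even far from the decision boundaries, and even at thresholds that the Bayes predictor never crosses.

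We show that the condition nevertheless cannot be weakened. Assume that the class probabilities are positive and continuous on a compact metric space, and that there is at least one point on a Bayes decision boundary. Then **every condition on the law of $Y$ given $X$ that guarantees consistency of the proportional odds surrogate implies (1)**. When (1) fails, consistency at any given input distribution is destroyed by an arbitrarily small reweighting of the inputs. The same holds for the logistic and exponential all-threshold surrogates.

Section 2 defines the models. Section 3 proves a converse for a general family of surrogates when nearly all boundaries are present, and then the main result, which needs only one boundary. Section 4 gives examples that delimit both results.

### 1.1 Related work

The surrogates studied here come from McCullagh [6], Chu and Keerthi [4], Rennie and Srebro [9] and Lin and Li [5]. The closest results are the sufficient conditions of [7, 8] and of Yamasaki and Tanaka [12]. The latter show that the logistic and exponential all-threshold methods recover the model under (1), and they study distributions on which threshold methods perform poorly. We know of no earlier proof that these sufficient conditions are necessary. As in [7], we predict with the fitted thresholds. Re-estimating them against the target loss [11] is a different method, which we do not treat.

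The idea of detecting misspecification by reweighting the inputs appears in White [10]. Buja et al. [3] characterize correct specification by invariance of the fitted parameter under such reweighting, and the last step of our Theorem 1 follows their principle. Its uniqueness step is the maximum argument familiar from demand systems with gross substitutes [2]. These ideas do not suffice for Theorem 2, because one boundary point imposes only one scalar equation on the $k-2$ gaps between thresholds.

**Notation.** Throughout, $k\ge3$, $n=k-1$, and $\mathbf 1\in\mathbb R^n$ is the all-ones vector. The input space $\mathcal X$ is a compact metric space. The probabilities $\eta_y(x)=P(Y=y\mid X=x)$ are **positive and continuous**. A *marginal* is a Borel probability measure on $\mathcal X$ with full support. Measures carry the weak topology.

## 2 Ordinal regression models

Write $\Delta\ell(y,i)=\ell(y,i+1)-\ell(y,i)$. We take the loss $\ell$ to be *V-shaped*: $\Delta\ell(y,i)\le0$ for $i<y$ and $\Delta\ell(y,i)\ge0$ for $i\ge y$, strictly when $i\in\{y-1,y\}$. For a positive probability vector $p$, put

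$$u_i(p)=\sum_{y\le i}p_y\Delta\ell(y,i)>0,\qquad v_i(p)=-\sum_{y>i}p_y\Delta\ell(y,i)>0 .$$

Moving the prediction from $i$ to $i+1$ changes the expected loss by $u_i-v_i$. For the absolute error, $u_i=p_1+\dots+p_i$ and $v_i=1-u_i$.

A *threshold-based decision function* has the form $g(x)=\theta-f(x)\mathbf 1$, with $\theta$ non-decreasing and $f$ measurable. With the sign conventions of [8], the prediction is $\operatorname{pred}(\alpha)=1+\#\{i:\alpha_i<0\}$. We specify a surrogate by its conditional risk $\Psi(p,\alpha)$ on a domain $\Omega$. The surrogate risk under a marginal $\mu$ is $\int\Psi(\eta(x),g(x))\,d\mu(x)$.

*Cumulative link surrogates* target the absolute error. For a distribution function $\sigma$,

$$\Psi(p,\alpha)=-\sum_{y=1}^kp_y\log\big(\sigma(\alpha_y)-\sigma(\alpha_{y-1})\big),\qquad\Omega=\{\alpha_1<\dots<\alpha_n\},$$

where $\alpha_0=-\infty$ and $\alpha_k=\infty$. The logistic $\sigma$ gives the *proportional odds surrogate*.

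*Margin-based surrogates* target a V-shaped loss. For a margin function $\phi$,

$$\Psi(p,\alpha)=\sum_{i=1}^n\big(u_i(p)\phi(\alpha_i)+v_i(p)\phi(-\alpha_i)\big),\qquad\Omega=\mathbb R^n .$$

For the absolute error they are called *all-threshold* surrogates. The choices studied in [7] are the logistic, exponential, squared and hinge functions: $\log(1+e^{-t})$, $e^{-t}$, $(1-t)^2$ and $(1-t)_+$.

We call a surrogate **regular** in either of the following cases.

- It is a cumulative link surrogate with $\sigma\in C^2$, $\sigma'>0$, $\sigma(0)=1/2$, and $-\sigma''/\sigma'$ strictly increasing. This includes the logit and probit links.
- It is margin-based, with $\phi\ge0$ differentiable and strictly convex, and $\phi'(0)<0$.

## 3 Necessary conditions for consistency

**Definition.** A surrogate is *consistent at* a marginal $\mu$ if every minimizer of the surrogate risk over threshold-based decision functions attains the Bayes risk. It is *stably consistent* if there are a marginal $\mu$ and $\delta\in(0,1)$ such that it is consistent at $w\mu$ for every continuous $w$ with $|w-1|\le\delta$ and $\int w\,d\mu=1$.

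Stable consistency concerns only the small reweightings of a single marginal, which may be chosen as favorably as possible.

### 3.1 Bayes boundaries

The next lemma is proved in the appendix.

**Lemma 1.** *Let the surrogate be regular and $p$ positive.*

1. *$\Psi(p,\cdot)$ is $C^1$ and has compact sublevel sets in $\Omega$, locally uniformly in $p$.*
2. *It has exactly one critical point, its minimizer $\alpha^*(p)$, and $\alpha_i^*(p)$ has the sign of $u_i(p)-v_i(p)$.*
3. *The function $S(p,\alpha)=\sum_i\partial_i\Psi(p,\alpha)$ satisfies $S(p,\alpha)<S(p,\alpha')$ whenever $\alpha\le\alpha'$ coordinatewise and $\alpha\ne\alpha'$.*

The sufficient condition of [7] is the following.

> **(P)** The function $x\mapsto\alpha^*(\eta(x))$ is threshold-based.

Under (P), every minimizer equals this function almost everywhere, and part 2 shows that it predicts a Bayes label. So (P) gives consistency at every marginal.

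By parts 1 and 3, the map $t\mapsto\Psi(p,\theta-t\mathbf 1)$ has a unique minimizer $t(p,\theta)$, which is continuous in $(p,\theta)$. Define

$$F(p,\theta)=\min_t\Psi(p,\theta-t\mathbf 1),\qquad g^\theta(x)=\theta-t(\eta(x),\theta)\mathbf 1 .$$

Both are unchanged when a multiple of $\mathbf 1$ is added to $\theta$. The function $\int F(\eta(x),\theta)\,d\mu$ is continuous and has compact sublevel sets on $\{\theta\in\Omega:\theta_1=0\}$. Hence minimizers of the surrogate risk exist, and each agrees almost everywhere with one of the continuous functions $g^\theta$.

**Definition.** A point $x_0$ *lies on boundary $j$* if each of its neighborhoods contains a point with unique Bayes label $j$ and a point with unique Bayes label $j+1$. In that case boundary $j$ is *present*.

For the absolute error, this means that $u_j(\eta(x))-1/2$ takes both signs arbitrarily near $x_0$. Some boundary is then present whenever $\mathcal X$ is connected, ties are nowhere dense, and the Bayes label is not constant off the ties. Indeed, for some $j$ the sets $\{u_j>1/2\}$ and $\{u_j<1/2\}$ are both nonempty. Their closures cover $\mathcal X$, so they meet.

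**Lemma 2.** *Suppose that $g^\theta$ attains the Bayes risk for some marginal, with $\theta$ non-decreasing, and that $x_0$ lies on boundary $j$. Then $g^\theta_j(x_0)=0$, and $\theta_j$ differs from its neighboring thresholds.*

*Proof.* The set on which $j$ is the unique Bayes label is open. Since the marginal has full support, $j$ is predicted on a dense subset of it, and there $g_j^\theta\ge0$. Continuity gives $g_j^\theta(x_0)\ge0$. Label $j+1$ gives the reverse inequality. Both labels are predicted somewhere, so the two intervals adjacent to $\theta_j$ are nonempty. □

### 3.2 The converse when nearly all boundaries are present

**Theorem 1.** *Let the surrogate be regular, and suppose that at least $k-2$ of the $k-1$ boundaries are present. The following are equivalent:*

1. *Condition (P) holds.*
2. *The surrogate is consistent at every marginal.*
3. *The surrogate is stably consistent.*

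*If they fail, the surrogate is inconsistent on an open dense set of marginals.*

*Proof.* We already have $1\Rightarrow2\Rightarrow3$. For the rest we may assume that the surrogate is consistent at some marginal.

Choose a point $x_j$ on each present boundary. By Lemma 2, the thresholds fitted at any consistent marginal are strictly increasing and satisfy

$$S(\eta(x_j),\theta-\theta_j\mathbf 1)=0\qquad\text{for every present } j. \tag{2}$$

Suppose that $\theta$ and $\theta'$ solve (2) and that $\theta'-\theta$ is not constant. At most one boundary is absent, so some present $j$ maximizes or minimizes $\theta'_j-\theta_j$. The vectors $\theta'-\theta'_j\mathbf 1$ and $\theta-\theta_j\mathbf 1$ are then comparable and distinct, which contradicts part 3 of Lemma 1.

All consistent marginals therefore have the same fitted function $\bar g$. Put $r(x)=\nabla\Psi(\eta(x),\bar g(x))$, a continuous function. The order constraint is inactive, so stationarity in $\theta$ gives $\int r\,d\mu=0$ at every consistent $\mu$.

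Under statement 3 we may also apply this identity to $(1+\varepsilon r_i)\mu$ for small $\varepsilon$. This gives $\int r_i^2\,d\mu=0$ for each $i$, so $r\equiv0$. By Lemma 1, $r\equiv0$ implies $\bar g=\alpha^*\circ\eta$, which is (P).

If (P) fails, then $r\not\equiv0$, and the set $\{\mu:\int r\,d\mu\ne0\}$ is open and dense. □

### 3.3 The converse when one boundary is present

With fewer boundaries, (2) no longer determines the thresholds, and Example 1 shows that the conclusion of Theorem 1 can fail. Our main result is that it survives for three standard methods. For each of them $\alpha^*_i$ is a fixed positive multiple of $\operatorname{logit}u_i$, so (P) is the same as (1).

**Theorem 2.** *Consider the absolute error with the proportional odds, logistic all-threshold or exponential all-threshold surrogate. Suppose that at least one boundary is present. The following are equivalent:*

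1. *The odds are proportional, that is, (1) holds.*
2. *The surrogate is consistent at every marginal.*
3. *The surrogate is stably consistent.*

*If they fail, the surrogate is inconsistent on an open dense set of marginals.*

The proof uses the following regularity statement, proved in the appendix.

**Lemma 3.** *For these three surrogates, $F$ is analytic and $\nabla_\theta F(p,\theta)=\nabla\Psi(p,\theta-t(p,\theta)\mathbf 1)$. For every probability measure $\nu$ on $\mathcal X$, whatever its support, $\int F(\eta(x),\theta)\,d\nu$ is strictly convex on $\{\theta\in\Omega:\theta_1=0\}$. Its minimizer $\theta(\nu)$ has strictly increasing coordinates, is continuous in $\nu$, and is analytic along closed line segments of measures.*

Fix a point $x_0$ on boundary $j$, and put $\Gamma(\nu)=g_j^{\theta(\nu)}(x_0)$. By Lemma 2, $\Gamma$ vanishes at every consistent marginal.

**Proposition 1.** *If $\Gamma(\nu)=0$ for every $\nu$ supported on at most three points, then (1) holds.*

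*Proof of Theorem 2 from Proposition 1.* Again $1\Rightarrow2\Rightarrow3$. Suppose that (1) fails, and take a finitely supported $\nu$ with $\Gamma(\nu)\ne0$. Let $\mu$ be any marginal. Normalized bumps around the atoms of $\nu$ give a continuous density $h\ge0$ with $h\mu$ so close to $\nu$ that $\Gamma(h\mu)\ne0$.

The function $s\mapsto\Gamma((1-s+sh)\mu)$ is analytic on $[0,1]$ and nonzero at $1$, so it has finitely many zeros. Hence the surrogate is inconsistent at $(1-s+sh)\mu$ for all sufficiently small $s>0$. This excludes statement 3 and shows that the open set $\{\Gamma\ne0\}$ is dense. □

We now set up the proof of Proposition 1. Write $p^0=\eta(x_0)$, $u_i^0=u_i(p^0)$, $v_i^0=1-u_i^0$ and $\alpha^0=\alpha^*(p^0)$. Then $u_j^0=1/2$.

Give weights proportional to $1-s$, $s$ and $\varepsilon$ to three positive conditional laws $p^0$, $p$ and $p'$. Let $\alpha$ and $\alpha+d\mathbf 1$ be the fitted decision vectors at $p^0$ and $p$. They are continuous in $s\in[0,1]$, $\varepsilon\ge0$ and $p$, by Lemma 3 applied to a compact set of positive probability vectors in place of $\mathcal X$. For $0<s<1$, the pair $(\alpha,d)$ minimizes

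$$(1-s)\Psi(p^0,\alpha)+s\Psi(p,\alpha+d\mathbf 1)+\varepsilon F(p',\alpha). \tag{3}$$

The hypothesis of Proposition 1 gives

$$\alpha_j=0\quad\text{whenever }p,p'\in\eta(\mathcal X). \tag{4}$$

We must show that $\alpha^*(p')\in\alpha^0+\mathbb R\mathbf 1$ for every $p'\in\eta(\mathcal X)$. By Lemmas 1 and 3, this is equivalent to $\nabla_\theta F(p',\alpha^0)=0$.

### 3.4 The proportional odds surrogate

We solve the likelihood equations recursively from each end of the label scale. Under (4), the two halves must give the same analytic function. After linearization their poles lie on opposite sides of the origin, and this forces the model to be exact.

**Step 1: the likelihood equations.** Let $0<s<1$. Put $Q_i=\sigma(\alpha_i)$, with $Q_0=0$ and $Q_k=1$, and set

$$q_y=Q_y-Q_{y-1},\quad\beta=e^d-1,\quad\lambda=s\beta,\quad m_i=p_i+p_{i+1},\quad\bar p=(1-s)p^0+sp .$$

The fitted probability of label $y$ at $p$ is $(1+\beta)q_y/[(1+\beta Q_{y-1})(1+\beta Q_y)]$. Writing $G(Q)=F(p',\operatorname{logit}Q)$, the negative of (3) is therefore

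$$\sum_y\bar p_y\log q_y+s(1-p_k)\log(1+\beta)-s\sum_{i=1}^nm_i\log(1+\beta Q_i)-\varepsilon G(Q).$$

Stationarity in $\beta$ gives the first equation below. The second follows from the first and from $\sum_im_i=2-p_1-p_k$:

$$\sum_i\frac{m_iQ_i}{1+\beta Q_i}=\frac{1-p_k}{1+\beta},\qquad\sum_i\frac{m_i(1-Q_i)}{1+\beta Q_i}=1-p_1. \tag{5}$$

Let $\gamma(Q)\in\mathbb R^k$ be the unique vector of sum zero such that

$$\frac{\gamma_{i+1}}{q_{i+1}}-\frac{\gamma_i}{q_i}=\partial_iG(Q),\qquad 1\le i\le n. \tag{6}$$

It is continuous in $Q$. Define

$$\rho_y=\frac{\bar p_y+\varepsilon\gamma_y}{q_y},\qquad R_i=\beta Q_i,\qquad\xi=p-p^0+\frac\varepsilon s\gamma(Q).$$

These definitions and stationarity in $Q_i$ give

$$R_y-R_{y-1}=\frac{\beta p_y^0+\lambda\xi_y}{\rho_y},\qquad\rho_i-\rho_{i+1}=\frac{\lambda m_i}{1+R_i}. \tag{7}$$

Summation by parts yields

$$1=\sum_yq_y\rho_y=\rho_1-\sum_i(1-Q_i)(\rho_i-\rho_{i+1})=\rho_k+\sum_iQ_i(\rho_i-\rho_{i+1}).$$

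Substituting (7) and (5), we obtain explicit values at both ends:

$$R_0=0,\quad\rho_1=1+\lambda(1-p_1);\qquad\quad R_k=\beta,\quad\rho_k=1-\frac{\lambda(1-p_k)}{1+\beta}. \tag{8}$$

**Step 2: comparing the two halves.** Now treat $(\lambda,\beta,\xi,p)$ as independent variables near $(0,0,0,p^0)$, with $\sum_y\xi_y=0$. Running (7) forward from the first pair in (8) gives a value $R_j^-$ for $R_j$. Running it backward from the second pair gives a value $R_j^+$. Both are analytic.

When $\lambda=0$, every $\rho_y$ equals $1$, so $R_j^-=R_j^+=\beta/2$. Consequently

$$E^-=\frac{R_j^--\beta/2}{\lambda},\qquad E^+=\frac{\beta/2-R_j^+}{\lambda}$$

are analytic too. They vanish when $\beta=0$ and $\xi=0$, since then every $R_i$ is zero.

If in addition $p=p^0$, both recursions give $\rho_y=1-\lambda c_y$, where $c_y=u^0_{y-1}+u^0_y-1$, with $u_0^0=0$ and $u^0_k=1$. Because $u_j^0=1/2$,

$$c_1<\dots<c_j<0<c_{j+1}<\dots<c_k. \tag{9}$$

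Let $I^-=\{1,\dots,j\}$ and $I^+=\{j+1,\dots,k\}$. The numerators in the first equation of (7) vanish at $(\beta,\xi)=0$. Hence, at $p=p^0$, the part of $E^\pm$ that is linear in $(\beta,\xi)$ is

$$\sum_{y\in I^\pm}\frac{\beta p_y^0c_y+\xi_y}{1-\lambda c_y}. \tag{10}$$

By (9), the coefficient of $\beta$ is nonzero for small $\lambda$. The analytic implicit function theorem shows that, near the base point, $E^\pm=0$ is equivalent to $\beta=B^\pm(\lambda,\xi,p)$. The functions $B^\pm$ are analytic on a product neighborhood in which $|\lambda|<\delta$, and $B^\pm(\lambda,0,p)=0$.

Put $D=B^--B^+$. By Step 1,

$$D(\lambda,\xi,p)=0\quad\text{for every fit near the base point with }\alpha_j=0\text{ and }\lambda\ne0. \tag{11}$$

**Claim.** *We have $\partial_\xi D(\lambda,0,p^0)\,\xi=0$ for all $|\lambda|<\delta$ if and only if $\xi$ is a multiple of $(p_y^0c_y)_y$.*

Put $z=1/\lambda$. By (10), the condition says that the two rational functions

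$$H^\pm(z)=\left(\sum_{y\in I^\pm}\frac{\xi_y}{z-c_y}\right)\Big/\left(\sum_{y\in I^\pm}\frac{p_y^0c_y}{z-c_y}\right)$$

coincide. In each denominator all residues have the same sign. There is therefore a zero between each pair of consecutive poles, and counting degrees shows that there are no other finite zeros. Moreover, $H^\pm$ is finite at infinity, and $H^\pm(c_y)=\xi_y/(p_y^0c_y)$ for $y\in I^\pm$.

By (9), all poles of $H^-$ are negative and all poles of $H^+$ are positive. If the two functions coincide, they have no poles on the Riemann sphere and are constant. Evaluating at the points $c_y$ shows that $\xi$ is a multiple of $(p_y^0c_y)_y$. The converse is immediate, and the claim follows.

**Step 3: laws close to the boundary point.** Call a positive law $p$ *compatible* if $u_j(p)\ne1/2$ and the fit with $\varepsilon=0$ has $\alpha_j=0$ for every $s\in(0,1)$.

Let $p$ be compatible and close to $p^0$. By continuity, $\beta$ is small uniformly in $s\in[0,1]$. It is nonzero for $0<s<1$: otherwise (7) and (8) would give $\rho\equiv1$, so that $Q_j=u_j(\bar p)\ne1/2$. Thus $\lambda=s\beta$ is continuous, nonzero, and tends to zero with $s$, so its values cover an interval. By (11) and analyticity,

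$$D(\lambda,p-p^0,p)=0\qquad\text{for all }|\lambda|<\delta. \tag{12}$$

Since $D(\lambda,0,p)=0$, the derivative in $p$ of the left side at $p^0$ is $\partial_\xi D(\lambda,0,p^0)$. By the claim, we can choose $k-2$ values of $\lambda$ for which these linear forms are independent. The simplex has dimension $k-1$, so the corresponding $k-2$ equations define a one-dimensional manifold $Z$ near $p^0$. It contains every nearby compatible law.

Let $\pi(t)$ be the law with cumulative logits $\alpha^0+t\mathbf 1$. For $t\ne0$ it is compatible, because the fit is exact. Also $\pi(0)=p^0$ and $\pi'(0)\ne0$. So $\pi$ parametrizes a neighborhood of $p^0$ in $Z$.

Since $x_0$ lies on boundary $j$, condition (4) supplies compatible values of $\eta$ that tend to $p^0$. We conclude that there are nonzero $t_l\to0$ with $\pi(t_l)\in\eta(\mathcal X)$.

**Step 4: all other laws.** Take any $p'\in\eta(\mathcal X)$. Let $p=\pi(t_l)$ with $l$ large, and fix $s\in(0,1)$. At $\varepsilon=0$ the fit is exact, so $Q=u^0$ and $\lambda=s(e^{t_l}-1)\ne0$. For small $\varepsilon>0$, equations (4), (11) and (12) give, at the fitted $\lambda$ and $Q$,

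$$D\Big(\lambda,\;p-p^0+\frac\varepsilon s\gamma(Q),\;p\Big)=0=D(\lambda,\;p-p^0,\;p).$$

Subtract, divide by $\varepsilon/s$ and let $\varepsilon\to0$. This yields

$$\partial_\xi D(\lambda,p-p^0,p)\,\gamma(u^0)=0$$

at $\lambda=s(e^{t_l}-1)$. Since $s$ is arbitrary and $\gamma(u^0)$ depends on neither $s$ nor $l$, the identity holds for all $|\lambda|<\delta$.

Let $l\to\infty$. The claim gives $\gamma_y(u^0)=\kappa p_y^0c_y$ for some $\kappa$. By (6), $\partial_iG(u^0)=\kappa(c_{i+1}-c_i)$, so every coordinate of $\nabla_\theta F(p',\alpha^0)$ has the sign of $\kappa$. These coordinates sum to zero, since $F$ is invariant along $\mathbf 1$. Hence they all vanish, which proves Proposition 1 for the proportional odds surrogate. □

### 3.5 Margin-based surrogates

For the all-threshold surrogates, (4) lets us solve the two-point problem with square roots. We use a classical fact about them.

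**Lemma 4.** *Let $P_i$ be finitely many real polynomials, positive on $(0,\infty)$, and let $h_i\in\mathbb R(\tau)$ satisfy $\sum_ih_i\sqrt{P_i}=0$ there. For each $l$, the sum restricted to those $i$ for which $P_iP_l$ is a square in $\mathbb R(\tau)$ also vanishes.*

*Proof.* The roots generate a finite extension of $\mathbb R(\tau)$ inside the field of meromorphic functions on $(0,\infty)$. Its normalized trace is $\mathbb R(\tau)$-linear, fixes rational functions, and sends square roots of nonsquares to zero. Multiply the identity by $\sqrt{P_l}$ and apply this trace. □

First take $p\in\eta(\mathcal X)$ with $u_j(p)\ne1/2$. Write $u_i=u_i(p)$ and $v_i=1-u_i$, and let $\varepsilon=0$ and $0<s<1$. Stationarity of (3) gives

$$(1-s)\,\partial_i\Psi(p^0,\alpha)+s\,\partial_i\Psi(p,\alpha+d\mathbf 1)=0\quad(1\le i\le n),\qquad S(p^0,\alpha)=0. \tag{13}$$

The surrogate is a sum over coordinates, and $\alpha_j=0=\alpha_j^0$ by (4). The equation for $i=j$ therefore forces $d=\alpha_j^*(p)$, which is nonzero and independent of $s$. We show that $\alpha^*(p)=\alpha^0+d\mathbf 1$.

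**Logistic margin function.** Here $\partial_i\Psi(p,\alpha)=\sigma(\alpha_i)-u_i$, with $\sigma$ logistic. Put $\beta=e^d-1$ and define the positive numbers

$$z_i=1+\beta\sigma(\alpha_i),\qquad a_i=1+\beta u_i^0,\qquad b_i=1-\frac{\beta u_i}{1+\beta},\qquad\tau=\frac{s(1+\beta)}{1-s}.$$

Equations (13) become $z_i-a_i+\tau(b_i-1/z_i)=0$ and $\sum_iz_i=\sum_ia_i$. Solving for the positive roots $z_i$ gives, for every $\tau>0$,

$$\sum_i\sqrt{P_i(\tau)}=\sum_i(a_i+\tau b_i),\qquad P_i(\tau)=(a_i-\tau b_i)^2+4\tau .$$

If some $P_l$ were not a square, Lemma 4 would make a nonempty sum of positive roots vanish. So every $P_i$ is a square, and its discriminant $16(1-a_ib_i)$ is zero. The equation $a_ib_i=1$ is equivalent to $\operatorname{logit}u_i=\operatorname{logit}u_i^0+d$, as required.

**Exponential margin function.** Put $A=e^d\ne1$, so that $A^2=u_j/v_j$. This time set

$$a_i=\frac{u_i}{Au_i^0},\qquad b_i=\frac{Av_i}{v_i^0},\qquad\tau=\frac s{1-s}.$$

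We have $a_j=b_j$, and we must show that $a_i=b_i$ for all $i$. The first part of (13) gives $e^{2\alpha_i}=u_i^0(1+\tau a_i)/[v_i^0(1+\tau b_i)]$. The second then becomes

$$\sum_i\frac{\sqrt{u_i^0v_i^0}\,(a_i-b_i)}{\sqrt{(1+\tau a_i)(1+\tau b_i)}}=0\qquad(\tau>0).$$

Suppose that some pair $\{a_i,b_i\}$ consists of distinct numbers. Name them $a$ and $b$ so that $a-b$ has the sign of $A-1$. Let $I$ be the set of indices with $(a_i,b_i)=(a,b)$, and $I'$ the set with $(a_i,b_i)=(b,a)$. Lemma 4 gives

$$\sum_{i\in I}\sqrt{u_i^0v_i^0}=\sum_{l\in I'}\sqrt{u_l^0v_l^0}, \tag{14}$$

so both sets are nonempty. Since $u+v=1$ in each coordinate,

$$Aa\,u_i^0+\frac bA\,v_i^0=1\quad(i\in I),\qquad Ab\,u_l^0+\frac aA\,v_l^0=1\quad(l\in I'). \tag{15}$$

As $Aa\ne b/A$, the first equation determines $u_i^0$, so $I$ is a singleton $\{i\}$. There are two cases.

- If $Ab\ne a/A$, then $I'$ is also a singleton $\{l\}$, and (14) forces $u_l^0=v_i^0$. Subtracting the equations in (15) gives $au_i^0=bv_i^0$.
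- If $Ab=a/A$, both equal $1$ by (15). The first equation becomes $A^2u_i^0+A^{-2}v_i^0=u_i^0+v_i^0$, which again gives $au_i^0=bv_i^0$.

In either case $u_i/v_i=A^2=u_j/v_j$. Since $p$ is positive, $i=j$. This contradicts $a_j=b_j$.

**The remaining laws.** Fix a law $p$ as above; one exists because boundary $j$ is present. Let $p'\in\eta(\mathcal X)$ be arbitrary, and put $r=\nabla_\theta F(p',\alpha^0)$. At $\varepsilon=0$ the fit is exact. Let $\omega_i^0$ and $\omega_i$ be the diagonal Hessian entries of $\Psi(p^0,\cdot)$ and $\Psi(p,\cdot)$ at their minimizers. Differentiating the stationarity equations of (3) at $\varepsilon=0$ gives

$$\big((1-s)\omega_i^0+s\omega_i\big)\dot\alpha_i+s\omega_i\dot d+r_i=0,\qquad\sum_i\omega_i^0\dot\alpha_i=0 .$$

By (4), $\dot\alpha_j=0$. Thus $s\dot d=-\kappa$, where $\kappa=r_j/\omega_j$, and

$$\sum_i\frac{r_i-\kappa\omega_i}{1-s+s\,\omega_i/\omega_i^0}=0\qquad(0<s<1).$$

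Here $\omega_i=u_iv_i$ in the logistic case and $\omega_i=2\sqrt{u_iv_i}$ in the exponential case. With $1+\beta=u_j/v_j\ne1$, we have $u_iv_i/(u_i^0v_i^0)=(1+\beta)/(1+\beta u_i^0)^2$. The ratios $\omega_i/\omega_i^0$ are therefore distinct, so the functions $s\mapsto(1-s+s\omega_i/\omega_i^0)^{-1}$ are linearly independent. Hence $r=\kappa\omega$. Since $\sum_ir_i=0$, we obtain $r=0$.

This completes the proofs of Proposition 1 and Theorem 2. □

The hinge function is not regular, but it can be treated directly.

**Proposition 2.** *If a boundary is present, the hinge all-threshold surrogate is inconsistent on a nonempty open set of marginals.*

*Proof.* Call the two labels at the boundary $y$ and $y'$, with $1<y'<k$. Let $\bar\alpha_i=-1$ for $i<y$ and $\bar\alpha_i=1$ otherwise. The $i$th term of $\Psi$ has successive slopes $-u_i$, $v_i-u_i$ and $v_i$. So on an open neighborhood $U$ of a point with unique Bayes label $y$, there is $c>0$ such that

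$$\Psi(\eta(x),\alpha)-\Psi(\eta(x),\bar\alpha)\ge c\,\|\alpha-\bar\alpha\|_1\qquad\text{for all }\alpha .$$

Also, $\Psi(p,\cdot)$ is $1$-Lipschitz for $\|\cdot\|_1$. Let $N(\theta)$ be the $\ell_1$ distance from $\theta$ to $\bar\alpha+\mathbb R\mathbf 1$. Then $F(\eta(x),\theta)-F(\eta(x),\bar\alpha)$ is at least $cN(\theta)$ on $U$ and at least $-N(\theta)$ elsewhere.

If $\mu(U)>1/(1+c)$, the optimal thresholds are exactly those with $N(\theta)=0$. They satisfy $\theta_{y'-1}=\theta_{y'}$, so $y'$ is never predicted. Yet $y'$ is the unique Bayes label on a nonempty open set. □

## 4 Examples

**Example 1 (the number $k-2$ in Theorem 1 is optimal).** Let $k\ge4$ and use the squared all-threshold surrogate. Then $\alpha^*_i=2u_i-1$, and $\Psi(p,\alpha)$ equals $\|\alpha-\alpha^*(p)\|^2$ up to a term that does not depend on $\alpha$.

Take $\vartheta_1=-1/2$, $\vartheta_n=1/2$ and $-1/8<\vartheta_2<\dots<\vartheta_{n-1}<1/8$. On $\mathcal X=[-1/8,1/8]^2$, define $\eta$ by

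$$\alpha^*(\eta(t,z))=\vartheta-t\mathbf 1+z(e_1-e_n),$$

where $e_i$ are the coordinate vectors. The coordinates increase strictly within $(-1,1)$, so $\eta$ is positive. Exactly $k-3$ boundaries are present, and (P) fails.

Because $e_1-e_n$ is orthogonal to $\mathbf 1$, the fit at any marginal replaces $z$ by its mean and changes nothing else. No sign is affected, so the surrogate is consistent at every marginal. In particular, Theorem 2 does not extend to all analytic, strictly convex surrogates.

**Example 2 (a boundary is needed).** Let $\mathcal X$ be finite with at least two points, and let $\eta$ satisfy (1) with no $u_i$ equal to $1/2$. For the surrogates of Theorem 2, the fit is jointly continuous in $\eta$ and the weights, and the weights range over a compact simplex. A sufficiently small perturbation of $\eta$ therefore preserves all true and fitted signs at every marginal. It can be chosen to violate (1).

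**Example 3 (exceptional marginals exist).** Use the proportional odds surrogate with $k=3$, $\mathcal X=[-2,2]$ and cumulative logits

$$\big(-1-x-\varepsilon h(x),\;\;1-x+\varepsilon h(x)\big),$$

where $h$ is continuous, takes both signs and is supported in $[-1/2,1/2]$. Both boundaries are present and (1) fails. For small $\varepsilon>0$, the function $g^\theta$ with $\theta=(-1,1)$ predicts a Bayes label everywhere.

By strict convexity, the derivative of $F(\eta(x),\cdot)$ with respect to the gap $\theta_2-\theta_1$, at this $\theta$, has the sign of $-h(x)$. Some marginal gives this derivative mean zero, and the surrogate is consistent there. So the open dense set in Theorems 1 and 2 cannot be replaced by the set of all marginals.

**Example 4 (Gaussian latent noise).** Suppose that $P(Y\le i\mid X=x)=\Phi(\vartheta_i-f(x))$, where $\Phi$ is the normal distribution function, $\vartheta$ is strictly increasing and $f$ is continuous. Suppose also that a boundary is present, so that the values of $f$ have an accumulation point.

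The function $t\mapsto\operatorname{logit}\Phi(\vartheta_2-t)-\operatorname{logit}\Phi(\vartheta_1-t)$ is analytic and unbounded on $\mathbb R$, so it is not constant on $f(\mathcal X)$. Thus (1) fails. Although the data come from a threshold model with symmetric noise, all three surrogates of Theorem 2 are inconsistent on an open dense set of marginals.

## 5 Conclusion

For positive continuous class probabilities on a compact metric space, the sufficient conditions of Pedregosa, Bach and Gramfort are also necessary for stable consistency once enough Bayes boundaries are present. One boundary is enough for proportional odds and for the logistic and exponential all-threshold surrogates. For regular surrogates in general, $k-2$ boundaries are enough and $k-3$ are not. These results determine when the excess risk can vanish stably. They do not estimate its size when it is positive.

## Appendix

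**Proof of Lemma 1.** In the margin-based case, each function $u_i\phi(t)+v_i\phi(-t)$ is $C^1$ and strictly convex. It tends to infinity in both directions, because $\phi\ge0$ and $\phi'(0)<0$. Its derivative at zero is $\phi'(0)(u_i-v_i)$, which determines the sign of its minimizer, as in [1]. Its derivative is strictly increasing, which gives part 3.

In the cumulative link case, put $q_y=\sigma(\alpha_y)-\sigma(\alpha_{y-1})$. An upper bound on $\Psi$ bounds every $q_y$ away from zero, so sublevel sets are compact. We have

$$\partial_i\Psi=\sigma'(\alpha_i)\Big(\frac{p_{i+1}}{q_{i+1}}-\frac{p_i}{q_i}\Big).$$

The only critical point therefore has $q=p$, that is, $\sigma(\alpha_i)=u_i$. This gives part 2.

For part 3, let $W$ have distribution function $\sigma$, and put $\chi=-\sigma''/\sigma'$. A log-concave density vanishes at infinity, so

$$S(p,\alpha)=\sum_yp_y\frac{\sigma'(\alpha_{y-1})-\sigma'(\alpha_y)}{q_y}=\sum_yp_y\,\mathbb E\big[\chi(W)\mid\alpha_{y-1}<W<\alpha_y\big].$$

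Since $\chi$ is strictly increasing, each conditional mean increases strictly when either endpoint moves to the right.

In both cases $\Psi$ is linear in $p$ with nonnegative coefficients, which gives the local uniformity in part 1. □

**Proof of Lemma 3.** All three functions $\Psi$ are analytic and have a positive definite Hessian $H$ in $\alpha$. For the all-threshold surrogates this follows from $\phi''>0$. For proportional odds it follows from

$$-\log(\sigma(b)-\sigma(a))=\log(1+e^a)+\log(1+e^{-b})-\log(1-e^{a-b}),$$

whose last term is convex.

The implicit function theorem applied to $S(p,\theta-t\mathbf 1)=0$ shows that $t$ and $F$ are analytic, and gives the formula for $\nabla_\theta F$. Moreover,

$$z^\top\nabla_\theta^2F\,z=\min_c\,(z-c\mathbf 1)^\top H(z-c\mathbf 1),$$

which is positive when $z_1=0$ and $z\ne0$.

Since $\eta(\mathcal X)$ is compact, $F$ extends holomorphically to a complex neighborhood of $\eta(\mathcal X)\times\{\theta\}$. So $F_\nu=\int F(\eta(x),\cdot)\,d\nu$ is analytic. On $\{\theta\in\Omega:\theta_1=0\}$ it has a positive definite Hessian, and its sublevel sets are compact uniformly in $\nu$. It therefore has a unique minimizer $\theta(\nu)$. Weak convergence of measures gives locally uniform convergence of $F_\nu$, and hence convergence of the minimizers. The analytic implicit function theorem gives analyticity along segments, including their endpoints.

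For proportional odds the thresholds are strictly increasing by the definition of $\Omega$. For the other two surrogates, with $f(x)=t(\eta(x),\theta)$, stationarity reads

$$\int\big[u_i\,\phi'(\theta_i-f)-(1-u_i)\,\phi'(f-\theta_i)\big]\,d\nu=0 .$$

The integrand is increasing in $\theta_i$, and it is strictly decreasing in $u_i$ because $\phi'<0$. Since $u_i<u_{i+1}$ everywhere, we get $\theta_i<\theta_{i+1}$. □
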